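# A SHORT PROOF AND A CORRECTION OF A CONVERGENCE THEOREM FOR THE CDT SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Yuan stated that the first stage of their dual algorithm for the CDT subproblem converges to the maximizer of the dual function, even for an indefinite objective. A two-dimensional example shows that this statement is false. We give a short proof of a corrected statement. Like them, we assume strict feasibility and that the two constraint norms stay away from zero. We also assume either that the Hessians of the Lagrangian are uniformly positive definite along the iterates, or that two assertions used in their argument hold. After an inverse barrier term is added, the iteration converges to the set of dual maximizers for every strictly feasible problem whose second constraint norm is not identically zero.

*Mathematics subject classification:* 65K10, 90C30.

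*Key words:* The CDT subproblem, Dual function, Global convergence, Hard case.

## 1. Introduction

We consider the problem

$$\min_{d\in R^n}\ \Phi(d)=\tfrac12 d^TBd+g^Td \tag{1.1}$$

$$\text{s.t.}\quad \|d\|\le\Delta,\quad \|A^Td+c\|\le\xi, \tag{1.2}$$

with $B$ symmetric, $A\in R^{n\times m}$ and Euclidean norms. We always assume that some point satisfies both constraints strictly.

The problem comes from the trust region method of Celis, Dennis & Tapia[4]. Yuan[12] and Zhang[13] gave algorithms for positive definite $B$, and Chen & Yuan[5] studied the dual maximizers. Global methods of other kinds are due to Bienstock[3] and Sakaue et al.[10]. Li & Yuan[8] proposed a two-stage dual algorithm for general $B$. Their main result, [8, Theorem 5.3], states that the first stage converges to the maximizer of the dual function. We know of no other proof of it.

**That theorem is false as stated** (Example 6.1), so it cannot be proved at its printed strength. The published argument uses two assertions: the Hessian of the dual function is bounded on a level set, and only finitely many steps must be shortened to keep the Lagrangian convex. Both can fail. We prove two results in its place.

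- Theorem 4.3 gives the stated conclusion for the first stage, as set out in Section 3, when the constraint norms stay away from zero and these two assertions hold. The assertions may be replaced by uniform positive definiteness of the Lagrangian Hessians at the iterates.
- Theorem 5.2 gives the same conclusion for a modified iteration, assuming only strict feasibility and $(A,c)\ne(0,0)$.

The proof of Theorem 4.3 consists of one line search lemma and three short steps. From [8] we keep the plan of bounding slopes and lengths until only truncated steps remain, and a sign argument for steps along an axis. The simplification is to compare each iterate with a maximizer by concavity. The lemma and a single pair of inequalities then treat all types of step, and they replace the estimates in [8, Theorem 3.2, (4.18), Lemmas 5.1 and 5.2, (5.16)–(5.23)]. The assumption in [8] that a constraint is active is no longer needed. We do not treat the second stage or the local rate of convergence.

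Sections 2 and 3 describe the dual function and the algorithm. Section 4 contains the convergence proof, Section 5 the modification, and Section 6 the counterexamples.

## 2. Dual Function

For $x=(x_1,x_2)=(\lambda,\mu)\in R^2_+$, let $H(x)=B+\lambda I+\mu AA^T$ and

$$\Psi(x)=\inf_d\Big\{\Phi(d)+\frac\lambda2(\|d\|^2-\Delta^2)+\frac\mu2(\|A^Td+c\|^2-\xi^2)\Big\}. \tag{2.1}$$

This is $-\infty$ unless $H(x)$ is positive semi-definite. Maximizing it over $R_+^2$ is therefore the problem addressed by the first stage in [8].

As an infimum of affine functions, $\Psi$ is concave and upper semicontinuous. Inserting a strictly feasible $d$ in (2.1) shows that the sets $\{x\in R_+^2\mid\Psi(x)\ge\alpha\}$ are compact. Hence $\Psi$ attains its maximum $\Psi^*$ on a nonempty set $X^*$, and

$$\Psi(x^k)\to\Psi^*\quad\text{implies}\quad \operatorname{dist}(x^k,X^*)\to0. \tag{2.2}$$

The set $\Omega=\{x\in R^2_+\mid H(x)\text{ is positive definite}\}$ is convex and relatively open in $R_+^2$. On it, $\Psi$ is smooth and the infimum is attained at $d=-H(x)^{-1}(g+\mu Ac)$. Put

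$$r_1=\|d\|,\quad r_2=\|A^Td+c\|,\quad b_1=\Delta,\quad b_2=\xi,\quad y=A(A^Td+c).$$

Writing $G=\nabla\Psi$, we obtain by differentiation

$$G_j=\tfrac12(r_j^2-b_j^2),\qquad \nabla^2\Psi=-(d\ \ y)^TH^{-1}(d\ \ y). \tag{2.3}$$

A point $x\in\Omega$ belongs to $X^*$ if and only if

$$G\le0\quad\text{and}\quad G^Tx=0. \tag{2.4}$$

## 3. Algorithm

The method of [8] works with the functions $w_j=1/b_j-1/r_j$. It uses the Newton step $q_N=-(\nabla w)^+w$, where $\nabla w$ is the Jacobian, the steepest ascent step $G/M$, and the *edge steps*

$$-\frac{w_j}{\partial_jw_j}\,e_j=\frac{2r_j^2}{b_j(r_j+b_j)}\,\frac{G_j}{|\partial_j^2\Psi|}\,e_j,\qquad j=1,2. \tag{3.1}$$

The equality follows from $\partial_jw_j=\partial_j^2\Psi/r_j^3$. If $y=0$, then $d$ minimizes $\|A^Td+c\|$, so $G_2<0$. The second edge step is then regarded as infinitely long, and Step 3 below truncates it.

A trial step $u$ at $x$ is *accepted* if $x+u\in\Omega$ and

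$$\nabla\Psi(x+u)^Tu\ge0\qquad\text{or}\qquad \Psi(x+u)\ge\Psi(x)+v\,G^Tu. \tag{3.2}$$

**Algorithm 3.1** (the first stage in [8]).

**Step 0.** Choose $x^1\in\Omega$, $v\in(0,\frac12)$ and $M,s\ge0$. Set $k=1$.

**Step 1.** Let $x=x^k$, and stop if (2.4) holds. Set $M:=\max\{M,-\operatorname{tr}\nabla^2\Psi\}$ and $s:=\max\{s,\|w\|/M\}$.

**Step 2.** Let $q=q_N$ if $G^Tq_N\ge\|G\|^2/M$ and $\|q_N\|\le s$, and let $q=G/M$ otherwise. Choose the direction $p$ by the first rule that applies, where $\{i,j\}=\{1,2\}$:

- if $x_i=0$ and $G_i\le0$ for some $i$, take the edge step along $e_j$;
- if $x_i=0$ and $q_i<0$ for some $i$, take the edge step along $e_j$;
- take $p=q$.

**Step 3.** Let $u=tp$, with the largest $t\le1$ such that $x+tp\ge0$.

**Step 4.** Halve $u$ until it is accepted. On rejecting a Newton step, one may instead return to Step 3 with $p=G/M$.

**Step 5.** If a steepest ascent step was rejected in this iteration, $M$ may be multiplied by a factor of at least $2$. Set $x^{k+1}=x+u$, increase $k$, and go to Step 1.

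Every direction $p$ is a feasible ascent direction, so Step 4 terminates and $\Psi(x^k)$ increases. The iterates thus lie in the compact convex set

$$L=\{x\in R^2_+\mid\Psi(x)\ge\Psi(x^1)\}.$$

We have omitted the tolerance-based exits of [8], which only cut the sequence short. We keep the iterates in $\Omega$, where the derivatives exist, although [8] also admits singular $H$. The text and the displayed algorithm of [8] differ in some details of the line search. Remark 4.5 deals with these.

## 4. Convergence Properties

**Assumption 4.1.** *Algorithm 3.1 generates an infinite sequence with $r_1(x^k),r_2(x^k)\ge c_0>0$, and at least one of the following holds.*

a) *The smallest eigenvalue of $H(x^k)$ is bounded away from zero.*

b) *$\nabla^2\Psi$ is bounded on $L\cap\Omega$, and only finitely many trial points lie outside $\Omega$.*

The bound $c_0$ comes from [8, Assumption 2.3]. Condition b) expresses the two assertions mentioned in the introduction.

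In either case there are $\rho,\Lambda>0$ such that every point $z$ of a trial segment $[x^k,x^k+u]$ with $\|z-x^k\|\le\rho$ satisfies

$$z\in\Omega,\qquad\text{and}\qquad\|\nabla^2\Psi(z)\|\le\Lambda\ \text{ if } z\in L. \tag{4.1}$$

In case a) this follows by compactness. In case b) all but finitely many trial segments lie in $\Omega$, and we choose $\rho$ to suit the others. By (2.3), $\|d\|^2\le\|H\|\,d^TH^{-1}d\le\Lambda\|H\|$ at each iterate. Hence the gradients $G^k=G(x^k)$ are bounded.

We call $G^Tu/\|u\|$ the *slope* of $u$. The following lemma is a form of the classical estimate of Armijo[1].

**Lemma 4.2.** *Suppose that Assumption 4.1 holds. Let $u$ be a trial step of slope at least $\sigma>0$, and let $\eta=\min\{\rho,\sigma/(2\Lambda)\}$. If $\|u\|\le\eta$, then $u$ is accepted. Whenever $u$ is accepted, it increases $\Psi$ by at least $v\sigma\min\{\|u\|,\eta\}$.*

*Proof.* Let $\varphi(t)=\Psi(x^k+tu/\|u\|)$ and $h=\min\{\|u\|,\eta\}$. Until $\varphi'$ first vanishes, the point $x^k+tu/\|u\|$ stays in $L$, so (4.1) gives

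$$\varphi'(t)\ge\varphi'(0)-\Lambda t\ge\tfrac12\varphi'(0)\qquad(t\le h).$$

Thus $\varphi'$ does not vanish on $[0,h]$, and the inequality holds throughout that interval. If $\|u\|\le\eta$, both tests in (3.2) follow.

If $u$ passes the first test, then $\varphi$ is nondecreasing on $[0,\|u\|]$ by concavity, and the increase is at least $\varphi(h)-\varphi(0)\ge\sigma h/2$. If it passes the second, the increase is at least $v\sigma\|u\|$. ∎

**Theorem 4.3.** *Under Assumption 4.1, $\Psi(x^k)\to\Psi^*$ and $\operatorname{dist}(x^k,X^*)\to0$. In particular, $x^k$ converges to the maximizer when it is unique.*

*Proof.* Fix $x^*\in X^*$. By (2.2) and monotonicity, it suffices to rule out that $\Psi(x^k)\le\Psi^*-\delta$ for some $\delta>0$ and all $k$. In that event concavity gives

$$(G^k)^T(x^*-x^k)\ge\delta, \tag{4.2}$$

so $\|G^k\|$ is bounded away from zero.

*1) The parameters are bounded.* A steepest ascent trial step has slope $\|G^k\|$ and length at most $\|G^k\|/M$. By Lemma 4.2 it is never rejected once $M$ exceeds a fixed constant. So Step 5 raises $M$ only finitely often, while Step 1 cannot raise it above $2\Lambda$. Thus $M$ is bounded. So is $s$, because $w(x^k)$ is bounded and $M$ is positive and nondecreasing.

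*2) Slopes and lengths are bounded below.* By 1), Step 2 and (4.2), there are $\gamma,C>0$ such that, at every iterate, each of the three vectors $z=q,\ G/M,\ x^*-x$ satisfies

$$G^Tz\ge\gamma,\qquad\|z\|\le C. \tag{4.3}$$

These vectors have slope at least $\sigma=\gamma/C$ and length at least $\gamma/\sup_k\|G^k\|$.

When the edge step along $e_j$ is chosen, one of them has $G_iz_i\le0$. Indeed, take $z=x^*-x$ under the first rule of Step 2, and $z=q$ under the second, where $G_i>0$. Then $G_jz_j\ge\gamma$, so the slope $|G_j|$ of the edge step is also at least $\sigma$. Its length is bounded below by (3.1), since $r_j\ge c_0$ and $|\partial_j^2\Psi|\le\Lambda$. Hence every direction $p$ has slope at least $\sigma$ and length at least some $\beta>0$.

*3) Only truncated steps remain.* The increases of $\Psi$ tend to zero, so $u^k=x^{k+1}-x^k\to0$ by Lemma 4.2. A full step has length at least $\beta$, and a halved step has length more than $\eta/2$. So, for large $k$, the step $u^k$ is truncated and not halved, which means that it takes a positive coordinate to zero. The next step must do the same to the other coordinate. The iterates therefore alternate between the two positive half-axes, and $\|x^k\|\le\|u^k\|\to0$.

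For $l>k$ we have $(G^k)^T(x^l-x^k)\ge\Psi(x^l)-\Psi(x^k)\ge0$. Letting $l\to\infty$ gives $(G^k)^Tx^k\le0$. So each component of $G^k$ is eventually nonpositive at every second iterate. By (4.1), $\|G^{k+1}-G^k\|\le\Lambda\|u^k\|$ for large $k$, and hence $\limsup_k G_i^k\le0$ for $i=1,2$. Since $x^*\ge0$ and $x^k\to0$, this contradicts (4.2). ∎

**Corollary 4.4.** *If $L\subset\Omega$, in particular if $B$ is positive definite, then every infinite sequence generated by Algorithm 3.1 with $r_1,r_2\ge c_0>0$ converges to $X^*$.*

*Proof.* The set $L$ is compact, so condition a) holds. ∎

The inclusion $L\subset\Omega$ can fail only if $g+\mu Ac$ lies in the range of a singular positive semi-definite $H(\lambda,\mu)$. This is the analogue of the hard case of Moré & Sorensen[9].

**Remark 4.5.** The line search of [8] allows three other readings.

i) Both tests in (3.2) may be required. The proofs are unchanged.

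ii) An edge step with $x+u\in\Omega$ that fails (3.2) may first be multiplied by the secant factor $\theta=w_j(x)/(w_j(x)-w_j(x+u))$. This is [8, (4.19)–(4.20)] with misprints corrected. Part 3) then only needs $\theta$ to be bounded below. Now $|w_j(x)|$ is bounded below by part 2), and failure of (3.2) implies that $w_j$ changes sign. If $w_j(x)<0$, then $0<w_j(x+u)<1/b_j$, which suffices.

The case $w_j(x)>0$ cannot occur. Indeed, $r_j(x+te_j)=\|(I+tP)^{-1}a\|$, where $(P,a)=(H^{-1},d)$ for $j=1$ and $(P,a)=(A^TH^{-1}A,\,A^Td+c)$ for $j=2$. Two uses of the Cauchy–Schwarz inequality give $r_j(x+te_j)\ge r_j^3/(r_j^2+t|\partial_j^2\Psi|)$. At the step (3.1) the right side equals $b_j$, so $w_j$ does not change sign.

iii) Step 9 of the displayed algorithm in [8] can be read as raising $M$ after a rejected step of any type. Our Step 5 follows their text and their proof of Lemma 5.2. Under the other reading, our proof applies only if $M$ is assumed to stay bounded.

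## 5. A Modified Algorithm

Condition a) can be enforced. For $\varepsilon>0$, consider the following problem in $d\in R^n$ and $Z\in R^{n\times n}$:

$$\begin{aligned}\min\ \ &\Phi(d)+\tfrac12\operatorname{tr}(Z^TBZ)+\sqrt\varepsilon\operatorname{tr}Z\\ \text{s.t.}\ \ &\|d\|^2+\|Z\|_F^2\le\Delta^2,\qquad\|A^Td+c\|^2+\|A^TZ\|_F^2\le\xi^2.\end{aligned} \tag{5.1}$$

This is again a strictly feasible CDT subproblem. Its Lagrangian Hessian consists of $n+1$ diagonal copies of $H(x)$, so it has the same set $\Omega$. On $\Omega$ its Lagrangian is minimized at $Z=-\sqrt\varepsilon H(x)^{-1}$, and its dual function is

$$\Psi_\varepsilon(x)=\Psi(x)-\frac\varepsilon2\operatorname{tr}H(x)^{-1}. \tag{5.2}$$

Thus no matrix larger than $n\times n$ has to be factorized. Outside $\Omega$ we have $\Psi_\varepsilon=-\infty$: take $Z=-tzz^T$ with $z\ne0$ and $z^THz\le0$, and let $t\to\infty$.

The ingredients are known. The last term of (5.2) is an inverse barrier in the sense of Fiacco & McCormick[7]. Perturbing the linear term is a familiar remedy for the hard case with one constraint (see, for example, Chen & Gao[6]). Quadratic problems in a matrix variable were studied by Beck[2].

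**Algorithm 5.1.** Initialize as in Step 0, and set $\varepsilon_1=1$. At iteration $k$, let $G=\nabla\Psi_{\varepsilon_k}(x^k)$. If

$$\max\{G_1,\ G_2,\ -G^Tx^k\}\le\varepsilon_k, \tag{5.3}$$

set $x^{k+1}=x^k$ and $\varepsilon_{k+1}=\varepsilon_k/2$. Otherwise set $\varepsilon_{k+1}=\varepsilon_k$, and obtain $x^{k+1}$ by one iteration of Algorithm 3.1 for (5.1) with $\varepsilon=\varepsilon_k$.

**Theorem 5.2.** *If (1.1)–(1.2) is strictly feasible and $(A,c)\ne(0,0)$, then Algorithm 5.1 gives $\Psi(x^k)\to\Psi^*$ and $\operatorname{dist}(x^k,X^*)\to0$.*

*Proof.* By Section 2 applied to (5.1), the upper level sets of $\Psi_\varepsilon$ are compact subsets of $\Omega$. Both constraint norms of (5.1) are continuous and positive there, since $Z$ is nonsingular and $(A,c)\ne(0,0)$. If $\varepsilon_k$ were eventually constant, the remaining iterates would therefore satisfy Assumption 4.1 with condition a). By Theorem 4.3 they would accumulate at a point satisfying (2.4) for $\Psi_\varepsilon$. But (5.3) holds near such a point. Hence (5.3) holds infinitely often, and $\varepsilon_k\to0$.

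The numbers $V_k=\Psi_{\varepsilon_k}(x^k)$ are nondecreasing, and $V_k\le\Psi(x^k)\le\Psi^*$. Whenever (5.3) holds, concavity gives

$$\Psi_{\varepsilon_k}(z)\le V_k+G^T(z-x^k)\le V_k+\varepsilon_k(z_1+z_2+1)\qquad(z\in\Omega).$$

So $\lim V_k\ge\Psi(z)$ for every $z\in\Omega$. For $x^*\in X^*$ and $0<t\le1$, the point $z=(1-t)x^*+tx^1$ lies in $\Omega$ and has $\Psi(z)\ge(1-t)\Psi^*+t\Psi(x^1)$. Letting $t\to0$ shows that $\Psi(x^k)\to\Psi^*$, and (2.2) completes the proof. ∎

In the excluded case $A=0$, $c=0$, the second constraint is void and $w_2$ is undefined. The assumptions of [8] exclude it too.

## 6. Examples

**Example 6.1** (a counterexample to [8, Theorem 5.3]). Let

$$B=\operatorname{diag}(1,-5),\quad A=\operatorname{diag}(1,2),\quad g=(-1,0)^T,\quad c=0,\quad\Delta=\xi=1.$$

Put $a=1/(1+\lambda+\mu)$. Then $H=\operatorname{diag}(1/a,\ \lambda+4\mu-5)$, $d=(a,0)^T$ and $r_1=r_2=a$.

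All the hypotheses of [8] hold. The origin is strictly feasible. A constraint is active at the solution, because $B$ is indefinite. Finally, $r_1$ and $r_2$ are bounded away from zero on the level sets and on the region where $H$ has a negative eigenvalue, since these sets are bounded.

For $\lambda+4\mu\ge5$ we have $\Psi=-\frac12(a+\lambda+\mu)$, which is strictly decreasing in $\lambda+\mu$. The unique maximizer is therefore $x^*=(0,5/4)$.

The starting point in [8] is $(\|B\|_1,\|B\|_1)=(5,5)$. Here

$$G=\frac{a^2-1}{2}\binom11,\qquad w=-(\lambda+\mu)\binom11,\qquad q_N=-\frac{\lambda+\mu}{2}\binom11.$$

Edge steps are used only on the axes, and $H(t,t)$ is positive semi-definite only for $t\ge1$. By induction, every iterate is $(t,t)$ with $t\ge1$. Hence

$$\|x^k-x^*\|\ge1\quad\text{for all }k.$$

This holds for all parameters and every reading of the line search, whether or not singular $H$ is admitted.

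The exits of [8] do not intervene for any tolerance below $0.3$. The residual test [8, (4.29)] fails because $a\le1/3$, so $G_j\le-4/9$. When $H$ is nearly singular, the algorithm examines $d+\tau e_2$, where $\tau$ solves [8, (4.27)], which here reads $2a^2+5\tau^2=2$. Both roots give

$$\|d+\tau e_2\|^2=\frac{2+3a^2}{5}\le\frac7{15}<0.7^2.$$

The two points are thus neither on opposite sides of the unit sphere nor within the tolerance of it. So the switch to the second stage [8, (4.28)] and the stopping test [8, (4.30)] both fail.

The failure is jamming at a boundary, a known danger for feasible direction methods (see Wolfe[11]). Here $\nabla^2\Psi$ is bounded on $\Omega$, so it is the second half of condition b) that fails. The first half can also fail.

**Example 6.2** (a counterexample to [8, Corollary 3.3]). In Example 6.1, take instead $g=(-1,-1)^T$ and $c=(0,1/2)^T$. The hypotheses of [8] still hold, now with $r_1,r_2\ge a$. At $x=(\lambda,1)$ with $1<\lambda\le2$, we have $d=(a,0)^T$, $y=(a,1)^T$ and

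$$\Psi(x)=-\frac a2-\frac\lambda2-\frac38>-2>-\frac{35}8\ge\Psi(5,5).$$

The last inequality follows by taking $d=0$ in (2.1). So these points lie in $L$, yet $|\partial_2^2\Psi|\ge1/(\lambda-1)\to\infty$ as $\lambda\downarrow1$.

**Remark 6.3.** One of the computations in [8] also ends at a point that is not a maximizer. For their Problem 10, Table 7.2 reports $(\lambda,\mu)\approx(4,1.2626)$, where $H$ is singular. For those data,

$$\frac{d}{d\mu}\Psi(4,\mu)=\frac12\Big(\frac{16}{(3+\mu)^2}+\frac{36}{(2+\mu)^2}-5\Big),$$

whose only nonnegative zero is $\mu=1$.
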